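\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\UT}{\mathcal{U}^{(T)}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\alg}{\textsc{GP-MRO}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Sample Complexity of\\ Learning Robust Mixed Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
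We consider the \alg{} algorithm of Sessa, Bogunovic, Kamgarpour and Krause, which learns a
near-optimal maximin \emph{mixed strategy} from noisy evaluations of an \emph{unknown} function.
We give a short, self-contained proof of its sample complexity guarantee, with the original
parameters and constants. The original analysis imports its hardest step, a confidence bound
derived from self-normalized concentration in a Hilbert space. We obtain that bound from one
application of the Cauchy--Schwarz inequality and one comparison of two densities on $\R^T$. The
theorem then follows by telescoping. The proof uses no covariance operators, no mixing integral, no
limiting argument and no martingale theorem.
\end{abstract}

\section{Introduction}

A decision maker who faces an adversarial parameter can often gain by randomizing. If the reward
function is known, a good randomized decision can be computed by simulating a zero-sum game in which
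the adversary runs multiplicative weights and the learner best responds
\citep{freund1999,chen2017}. \citet{sessa2020} showed that this remains possible when the reward has
to be learned from noisy queries. Their algorithm, \alg, plays the game on Gaussian process (GP)
upper confidence bounds. Their main result (Theorem~2 there) bounds the number of queries it needs to
come within $\epsilon$ of the maximin value.

The proof of that theorem is a reduction to three cited results: a confidence bound for kernel
regression under adaptive sampling, a bound on the sum of posterior standard deviations, and the
regret bound for multiplicative weights. Most of the difficulty lies in the first. The usual proofs
of it translate the GP formulas into operators on the function space, establish a confidence
ellipsoid there, and translate back.

In this paper, we prove the theorem without citing any of the three results and without this
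translation. We treat the function and the noise as a \emph{single vector}. Cauchy--Schwarz then
bounds the normalized prediction error at all points by one scalar. This scalar can be read off from
the ratio of two probability densities of the observations, and such a ratio is rarely large.

\medskip\noindent\textbf{Related work.}
Confidence bounds of the required kind were proved by \citet{srinivas2010}, \citet{abbasi2012} and
\citet{chowdhury2017}. Simpler or sharper derivations are due to \citet{whitehouse2023},
\citet{flynn2025}, \citet{kirschner2025} and \citet{maran2026}. The work of \citet{flynn2025} is
closest to ours: the radius in Lemma~\ref{lem:conf} and the event on which it holds are theirs.
Section~\ref{sec:compare} compares the proofs.

The ideas that we combine are also known individually. Inequality~\eqref{eq:cs} is the hypercircle
inequality of \citet{golomb1959}, applied to function and noise together. A version for
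deterministic noise appears in \citet[Lemma~1]{lahr2025}, and the scalar in it already occurs in the
analysis of \citet{srinivas2010}, who control it with Freedman's inequality. The first-crossing
argument for likelihood ratios is classical \citep{ville1939,robbins1970}, and
\citet{neiswanger2021} used the GP marginal likelihood in such a ratio. For the game, we keep the
optimism argument of \citet{sessa2020}, and we write out the potential argument of
\citet{freund1999}, the lemma of \citet{hoeffding1963} and the determinant argument of
\citet{srinivas2010}. What we add is a more direct route through these ideas.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the guarantee of \alg{} at full strength, using only Schur complements, Gaussian
marginals and calculus.
\item We derive the confidence bound in two steps, directly from the kernel matrices that define the
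algorithm.
\item The same proof covers every regularization parameter $\lambda>0$, where the original assumes
$\lambda\ge1$. It also gives the guarantee for the variant that balances worst-case and average-case
reward.
\end{itemize}

\section{Problem Formulation}

Let $\Xc$ be a compact decision set, let $\Theta$ be a set of $m$ parameter values, and write
$z=(x,\theta)$ for points of $D=\Xc\times\Theta$. The reward $f:D\to[0,1]$ is unknown. In round
$t=1,\dots,T$ the learner queries $z_t=(x_t,\theta_t)$ and receives $y_t=f(z_t)+\xi_t$, where the
$\xi_t$ are independent $\Nc(0,\sigma^2)$ variables. We write $\vy_t$ and $\vxi_t$ for the vectors of
the first $t$ observations and noise values.

\medskip\noindent\textbf{Optimization goal.}
With $\Delta(\Xc)$ the set of distributions on $\Xc$, the benchmark is
\[
\tau^*=\sup_{\Pc\in\Delta(\Xc)}\ \min_{\theta\in\Theta}\ \E_{x\sim\Pc}[f(x,\theta)].
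\]
The learner must output a distribution whose worst-case expected reward is at least
$\tau^*-\epsilon$.

\medskip\noindent\textbf{Model.}
Let $k$ be a positive semi-definite kernel on $D$ with $k(z,z)\le1$. The reward lies in its
reproducing kernel Hilbert space $\Hc_k$, so that $f(z)=\langle f,k(\cdot,z)\rangle_k$, and it
satisfies $\|f\|_k\le B$. For $\lambda>0$, put $\vk_t(z)=[k(z_j,z)]_{j\le t}$ and
$A_t=[k(z_i,z_j)]_{i,j\le t}+\lambda I_t$. The GP posterior mean and variance are
\begin{equation}\label{eq:posterior}
\mu_t(z)=\vk_t(z)^\top A_t^{-1}\vy_t,
\qquad
\sigma_t^2(z)=k(z,z)-\vk_t(z)^\top A_t^{-1}\vk_t(z).
\end{equation}
At $t=0$, empty sums are $0$ and empty determinants are $1$.

\section{Algorithm and Theory}

Algorithm~\ref{alg:mro} is Algorithm~1 of \citet{sessa2020}, with $u_t$ standing for their truncated
bound $\overline{\mathrm{ucb}}_{t-1}$. As its definition presupposes, the maximizers are taken to
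exist and to be selected by a measurable rule. Thus $z_t$ is a function of $\vy_{t-1}$. If ties are
broken using independent randomness, we condition on that randomness.

\begin{algorithm}[h]
\caption{\alg{} \citep{sessa2020}}\label{alg:mro}
\begin{algorithmic}[1]
\Require $\Xc$, $\Theta$, kernel $k$, parameters $\lambda$, $\eta$, $\{\beta_t\}_{t\ge1}$
\State $w_1\gets$ the uniform distribution on $\Theta$
\For{$t=1,\dots,T$}
\State $u_t(\cdot)\gets\min\{1,\ \mu_{t-1}(\cdot)+\beta_t\sigma_{t-1}(\cdot)\}$
\State $x_t\gets\argmax_{x\in\Xc}\E_{\theta\sim w_t}[u_t(x,\theta)]$\label{line:br}
\State $\theta_t\gets\argmax_{\theta\in\Theta}\sigma_{t-1}(x_t,\theta)$, and observe $y_t$ at $z_t=(x_t,\theta_t)$
\State $w_{t+1}(\theta)\propto w_t(\theta)\exp(-\eta\,u_t(x_t,\theta))$, normalized to sum to one
\EndFor
\Ensure the uniform distribution $\UT$ on $x_1,\dots,x_T$, counted with multiplicity
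\end{algorithmic}
\end{algorithm}

\subsection{Main result}

The guarantee is expressed through the \emph{maximum information gain} of \citet{srinivas2010},
\[
\gamma_t=\sup_{(z_1,\dots,z_t)\in D^t}\ \tfrac12\log\det(A_t/\lambda).
\]
Fix $\delta\in(0,1)$. We use the original parameter choices,
\begin{equation}\label{eq:params}
\beta_t=B+\sigma\lambda^{-1/2}\sqrt{2\big(\gamma_{t-1}+\log(1/\delta)\big)},
\qquad
\eta=\sqrt{\frac{8\log m}{T}}.
\end{equation}
The three statements below are proved in the supplementary material. Appendices~\ref{app:lemma}
and~\ref{app:theorem} together form the complete proof of the main theorem.

\begin{lemma}\label{lem:conf}
Let $\lambda>0$, and let each $z_t$ be a measurable function of $\vy_{t-1}$. With probability at
least $1-\delta$, for all $0\le t\le T$ and $z\in D$,
\[
|f(z)-\mu_t(z)|
\le\sigma_t(z)\sqrt{B^2+\frac{2\sigma^2}{\lambda}\Big(\gamma_t+\log\frac1\delta\Big)}
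\le\beta_{t+1}\sigma_t(z).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $f:D\to[0,1]$ satisfy $\|f\|_k\le B$, let $\lambda>0$, and run \alg{} for $T$ rounds with the
parameters~\eqref{eq:params}. With probability at least $1-\delta$,
\begin{equation}\label{eq:gap}
\tau^*-\min_{\theta\in\Theta}\E_{x\sim\UT}[f(x,\theta)]
\le\sqrt{\frac{\log m}{2T}}+\beta_T\sqrt{\frac{8(1+\lambda)\gamma_T}{T}}.
\end{equation}
In particular, this gap is at most $\epsilon>0$ whenever $\lambda\ge1$ and
\begin{equation}\label{eq:samples}
T\ge\frac1{\epsilon^2}\Big(\frac{\log m}{2}+\beta_T\sqrt{32\lambda\gamma_T\log m}
+16\beta_T^2\lambda\gamma_T\Big).
\end{equation}
\end{theorem}

The last assertion is Theorem~2 of \citet{sessa2020}. Behind it is an inequality that holds for
\emph{every} sequence of observations:
\begin{equation}\label{eq:key}
\big(f(z)-\mu_t(z)\big)^2
\le\sigma_t^2(z)\Big[B^2+\frac{2\sigma^2}{\lambda}
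\Big(\gamma_t+\log\frac{q_t(\vy_t)}{p_t(\vy_t)}\Big)\Big].
\end{equation}
Here $p_t$ is the true density of the observations, and $q_t$ is the density assigned to them by a
rescaled GP model. So \alg{} can miss its guarantee only if, at some time, the model explains the
data $1/\delta$ times better than the truth does. The theorem is stated for Gaussian noise, as is the
original. Appendix~\ref{app:subg} covers the sub-Gaussian extension that \citet{sessa2020} mention.

\subsubsection{Balancing Worst-Case and Average-Case Reward}

Given a distribution $\Qc$ on $\Theta$ and $\chi\in(0,1]$, \citet{sessa2020} also study the objective
\[
W(\Pc)=(1-\chi)\,\E_{x\sim\Pc,\,\theta\sim\Qc}[f(x,\theta)]
+\chi\min_{\theta\in\Theta}\E_{x\sim\Pc}[f(x,\theta)].
\]
For it, they replace $w_t$ by $(1-\chi)\Qc+\chi w_t$ in line~\ref{line:br}. Their Corollary~3 follows
from the same estimates.

\begin{corollary}\label{cor:tradeoff}
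In the setting of Theorem~\ref{thm:main}, suppose that $\lambda\ge1$ and
\[
T\ge\frac1{\epsilon^2}\Big(\frac{\chi^2\log m}{2}+\chi\beta_T\sqrt{32\lambda\gamma_T\log m}
+16\beta_T^2\lambda\gamma_T\Big).
\]
With probability at least $1-\delta$, the modified algorithm satisfies
$W(\UT)\ge\sup_{\Pc}W(\Pc)-\epsilon$.
\end{corollary}

\section{Comparison with Existing Proofs}\label{sec:compare}

We know of no other proof of the \alg{} guarantee than the original one. A fair baseline, however, is
the original reduction combined with the shortest available proof of each result it cites. The regret
and variance bounds have short standard proofs, which Appendix~\ref{app:theorem} contains. The saving
is in the confidence bound, for which we know three short routes.

\medskip\noindent\textbf{Self-normalized concentration.}
This route introduces the operator $V_t=\lambda I+\sum_{j\le t}k(\cdot,z_j)\otimes k(\cdot,z_j)$ and
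the noise sum $S_t=\sum_{j\le t}\xi_jk(\cdot,z_j)$, and builds a supermartingale from
$\langle S_t,V_t^{-1}S_t\rangle_k$. \citet{whitehouse2023} do so by the finite-dimensional method of
mixtures and a limit. \citet[Lemma~C.2]{maran2026} use rank-one updates and a Gaussian integral. One
then applies Ville's inequality, splits the prediction error into bias and noise, bounds each part,
and converts the operator expressions into $\mu_t$, $\sigma_t$ and $\det A_t$.

\medskip\noindent\textbf{Martingale mixtures.}
\citet{flynn2025} start from a tail bound for adaptive mixtures of martingales and evaluate a
Gaussian mixing integral. They complete a square in $\Hc_k$ to obtain an ellipsoid defined by $V_t$,
and maximize the function value over this ellipsoid. Finally, they show that the data-dependent
quadratic terms cancel for a suitable mixing scale.

\medskip\noindent\textbf{Prior--posterior ratios.}
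\citet{kirschner2025} obtain the ellipsoid in $\R^d$ in a few lines from a mixture martingale, Bayes'
rule and the Gaussian posterior density. This calculation uses Lebesgue densities on the parameter
space. The kernel case, which they treat in a remark, requires a further passage to infinite
dimensions and the conversion to~\eqref{eq:posterior}.

\medskip
Our proof has no ellipsoid and no operator $V_t$, so nothing needs to be converted. The error
$f(z)-\mu_t(z)$, the variance $\sigma_t^2(z)$ and the squared radius appear together as the entries of
one $2\times2$ Gram matrix. Bias and noise are never separated. No mixing integral is evaluated,
because we only need to know that $q_t$ is a probability density with marginal $q_{t-1}$.

\section{Conclusion}

We have proved the sample complexity guarantee of \alg{} from first principles. The space $\Hc_k$
enters only through one Gram matrix, and the noise distribution only through one comparison of
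densities. Neither step depends on how the queries are chosen, so both can be reused in the analysis
of other algorithms based on GP confidence bounds.

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Proof of Lemma~\ref{lem:conf}}\label{app:lemma}

\begin{proof}
The second inequality is $\sqrt{a+b}\le\sqrt a+\sqrt b$. We prove the first.

\medskip\noindent\textbf{Cauchy--Schwarz.}
Let $e_1,\dots,e_t$ be the standard basis of $\R^t$. In $\Hc_k\oplus\R^t$, consider the $t+2$ vectors
\[
\big(k(\cdot,z_j),\sqrt\lambda\,e_j\big)\ \ (j\le t),
\qquad \big(k(\cdot,z),0\big),
\qquad \big(f,\vxi_t/\sqrt\lambda\big).
\]
Since $f(z_j)+\xi_j=y_j$, their Gram matrix is
\[
\begin{pmatrix}
A_t&\vk_t(z)&\vy_t\\
\vk_t(z)^\top&k(z,z)&f(z)\\
\vy_t^\top&f(z)&\|f\|_k^2+\|\vxi_t\|^2/\lambda
\end{pmatrix}.
\]
Project the last two vectors onto the orthogonal complement of the first $t$. The Gram matrix of the
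projections is the Schur complement of $A_t$, which by~\eqref{eq:posterior} equals
\[
\begin{pmatrix}
\sigma_t^2(z)&f(z)-\mu_t(z)\\
f(z)-\mu_t(z)&\|f\|_k^2+R_t
\end{pmatrix},
\qquad
R_t:=\|\vxi_t\|^2/\lambda-\vy_t^\top A_t^{-1}\vy_t .
\]
Hence, by Cauchy--Schwarz, for all $t$ and $z$,
\begin{equation}\label{eq:cs}
\big(f(z)-\mu_t(z)\big)^2\le\sigma_t^2(z)\,(B^2+R_t).
\end{equation}
If $\sigma=0$, then $R_t\le0$ and we are done. Assume that $\sigma>0$.

\medskip\noindent\textbf{Two densities.}
Regard $z_j$, $\xi_j=y_j-f(z_j)$ and $A_t$ as functions of the observations. Put $p_0=q_0=1$ and
\[
p_t(\vy_t)=\frac{\exp\big(-\|\vxi_t\|^2/(2\sigma^2)\big)}{(2\pi\sigma^2)^{t/2}},
\qquad
q_t(\vy_t)=\frac{\exp\big(-\lambda\,\vy_t^\top A_t^{-1}\vy_t/(2\sigma^2)\big)}
{(2\pi\sigma^2)^{t/2}\det(A_t/\lambda)^{1/2}}.
\]
Taking the logarithm of their ratio gives
\[
R_t=\frac{2\sigma^2}{\lambda}\Big(\frac12\log\det(A_t/\lambda)+\log\frac{q_t}{p_t}\Big),
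\]
so \eqref{eq:cs} implies \eqref{eq:key}. It remains to show that, with probability at least
$1-\delta$, we have $q_t/p_t\le1/\delta$ for all $t\le T$.

The function $p_t$ is the density of $\vy_t$ under the true law $\mathbb P$. The function $q_t$ is
given by the formula for the $\Nc(0,\sigma^2A_t/\lambda)$ density. Once $\vy_{t-1}$ is fixed, $A_t$ is
a fixed matrix with leading block $A_{t-1}$. Integrating out the last coordinate of this Gaussian
therefore gives $\int q_t\,dy_t=q_{t-1}$. Thus $q_T$ is the density of a probability measure
$\mathbb Q$ on $\R^T$, under which $\vy_t$ has density $q_t$.

Let $E_t$ be the event that $t$ is the first index with $p_t<\delta q_t$. It depends only on $\vy_t$,
so integrating this inequality over it gives $\mathbb P(E_t)\le\delta\,\mathbb Q(E_t)$. The events
$E_t$ are disjoint, and so
\[
\mathbb P\Big(\bigcup_{t\le T}E_t\Big)\le\delta\sum_{t\le T}\mathbb Q(E_t)\le\delta.\qedhere
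\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
Put $s_t=\sigma_{t-1}(z_t)=\max_\theta\sigma_{t-1}(x_t,\theta)\le1$ and
$v_t=\E_{\theta\sim w_t}[u_t(x_t,\theta)]$. Taking the Schur complement of $A_{t-1}$ in $A_t$ gives
\begin{equation}\label{eq:det}
\det(A_t/\lambda)=\big(1+\sigma_{t-1}^2(z_t)/\lambda\big)\det(A_{t-1}/\lambda).
\end{equation}
This holds for any sequence of points, so $\gamma_t$ and $\beta_t$ are nondecreasing.

We work on the event of Lemma~\ref{lem:conf}. Since $0\le f\le1$, on this event we have, for all
$t\le T$ and $\theta\in\Theta$,
\begin{equation}\label{eq:sandwich}
0\le f\le u_t\le1\ \text{ on }D,
\qquad
u_t(x_t,\theta)\le f(x_t,\theta)+2\beta_Ts_t .
\end{equation}
As $x_t$ is a best response and $u_t\ge f$, every $\Pc\in\Delta(\Xc)$ satisfies
$v_t\ge\E_{x\sim\Pc,\,\theta\sim w_t}[f(x,\theta)]\ge\min_\theta\E_{x\sim\Pc}[f(x,\theta)]$. Hence
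$v_t\ge\tau^*$, and for every $\theta$,
\begin{equation}\label{eq:round}
\tau^*-f(x_t,\theta)\le\big(v_t-u_t(x_t,\theta)\big)+2\beta_Ts_t .
\end{equation}
Each of the two terms on the right is controlled by a telescoping sum.

\medskip\noindent\textbf{The weights.}
Let $h_t(a)=\log\E_{\theta\sim w_t}[e^{-a\,u_t(x_t,\theta)}]$. Then $h_t(0)=0$ and $h_t'(0)=-v_t$.
Moreover $h_t''\le1/4$, since $h_t''(a)$ is the variance of $u_t(x_t,\cdot)\in[0,1]$ under a
reweighting of $w_t$. By the update rule and Taylor's theorem,
\[
\log\frac{w_{t+1}(\theta)}{w_t(\theta)}=-\eta\,u_t(x_t,\theta)-h_t(\eta)
\ge\eta\big(v_t-u_t(x_t,\theta)\big)-\frac{\eta^2}{8}.
\]
The left-hand sides sum to $\log(m\,w_{T+1}(\theta))\le\log m$. For $m\ge2$, this gives
\begin{equation}\label{eq:weights}
\frac1T\sum_{t=1}^T\big(v_t-u_t(x_t,\theta)\big)
\le\frac{\log m}{\eta T}+\frac\eta8=\sqrt{\frac{\log m}{2T}} .
\end{equation}
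For $m=1$ every summand is zero, and the final bound holds as well.

\medskip\noindent\textbf{The determinants.}
By $s_t\le1$, the inequality $\frac a{1+a}\le\log(1+a)$, and~\eqref{eq:det},
\[
\sum_{t=1}^T\frac{s_t^2}{1+\lambda}
\le\sum_{t=1}^T\frac{s_t^2}{s_t^2+\lambda}
\le\sum_{t=1}^T\log\Big(1+\frac{s_t^2}{\lambda}\Big)
=\log\det(A_T/\lambda)\le2\gamma_T .
\]
A mean is at most the root mean square, so
\begin{equation}\label{eq:widths}
\frac1T\sum_{t=1}^T2\beta_Ts_t\le\beta_T\sqrt{\frac{8(1+\lambda)\gamma_T}{T}} .
\end{equation}

Averaging \eqref{eq:round} over $t$ and inserting \eqref{eq:weights} and \eqref{eq:widths} proves
\eqref{eq:gap}. If $\lambda\ge1$, then $8(1+\lambda)\le16\lambda$, so the gap is at most $C/\sqrt T$
with $C=\sqrt{(\log m)/2}+4\beta_T\sqrt{\lambda\gamma_T}$. Condition~\eqref{eq:samples} is exactly
$T\ge C^2/\epsilon^2$.
\end{proof}

\section{Proof of Corollary~\ref{cor:tradeoff}}

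\begin{proof}
We again work on the event of Lemma~\ref{lem:conf}. The bounds \eqref{eq:sandwich},
\eqref{eq:weights} and \eqref{eq:widths} did not use the rule for choosing $x_t$. For every $\Pc$ and
$\theta$, the modified best response and \eqref{eq:sandwich} give
\begin{align*}
W(\Pc)&\le(1-\chi)\,\E_{\theta'\sim\Qc}[u_t(x_t,\theta')]+\chi v_t\\
&\le(1-\chi)\,\E_{\theta'\sim\Qc}[f(x_t,\theta')]+\chi f(x_t,\theta)
+\chi\big(v_t-u_t(x_t,\theta)\big)+2\beta_Ts_t .
\end{align*}
Take $\theta$ to be a worst parameter for $\UT$ and average over $t$. By \eqref{eq:weights},
\eqref{eq:widths} and $\lambda\ge1$, we get $W(\Pc)-W(\UT)\le C_\chi/\sqrt T$, where
$C_\chi=\chi\sqrt{(\log m)/2}+4\beta_T\sqrt{\lambda\gamma_T}$. The hypothesis on $T$ is exactly
$T\ge C_\chi^2/\epsilon^2$.
\end{proof}

\section{Extension to Sub-Gaussian Noise}\label{app:subg}

This appendix is not needed for the results as stated. Suppose only that
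$\E[e^{a\xi_t}\mid\vy_{t-1}]\le e^{a^2\sigma^2/2}$ for all $a\in\R$, with $\sigma>0$. Define $p_t$ and
$q_t$ by the same formulas, and put $L_t=q_t/p_t$. Inequality~\eqref{eq:key} is deterministic, so it
still holds.

By Gaussian conditioning, $q_t/q_{t-1}$ is the density of
$\Nc\big(\mu_{t-1}(z_t),\,\sigma^2+\sigma^2s_t^2/\lambda\big)$ at $y_t$, where
$s_t=\sigma_{t-1}(z_t)$. This is the average of the $\Nc(f(z_t)+G,\sigma^2)$ density over an auxiliary
variable $G\sim\Nc\big(\mu_{t-1}(z_t)-f(z_t),\,\sigma^2s_t^2/\lambda\big)$. Therefore
\[
\frac{L_t}{L_{t-1}}=\E_G\Big[\exp\Big(\frac{G\xi_t}{\sigma^2}-\frac{G^2}{2\sigma^2}\Big)\Big],
\]
a representation of the kind used by \citet[Lemma~C.2]{maran2026}. By Tonelli's theorem and the noise
assumption, this ratio has conditional mean at most one given $\vy_{t-1}$. So $(L_t)$ is a nonnegative
supermartingale with $L_0=1$. The inequality of \citet{ville1939} states that any such process
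satisfies $\mathbb P(\sup_tL_t\ge1/\delta)\le\delta$. This gives Lemma~\ref{lem:conf}, and the proofs
of Theorem~\ref{thm:main} and Corollary~\ref{cor:tradeoff} are unchanged.

\end{document}
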